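# A cycle of the step size ratio accelerates the prediction-correction primal-dual hybrid gradient algorithm on Lipschitz problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence conditions of the prediction-correction primal-dual hybrid gradient algorithm restrict the product of its two proximal parameters and leave their ratio free. We show that moving this ratio down and up once, along an explicit schedule fixed by the number $N$ of iterations, improves the squared KKT residual of the last iterate from $O(1/N)$ to $O(1/N^2)$. No anchor, momentum, averaging or restart is used. The result holds for a Lipschitz objective under linear constraints of full row rank, with a constant depending on the smallest singular value. It also holds for separable problems with a Lipschitz composite term, where the order is optimal. For sharp problems on bounded domains with a known condition number $\kappa$, another cycle reaches accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations. Examples show that the upward part of the cycle is necessary, and that the acceleration fails on unrestricted problems.

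**Keywords** Prediction-correction method · Convex minimization · Linear constraints · Step size schedule

## 1 Introduction

Our starting point is the problem
$$\min\{f(x)\mid Ax=b\},\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex, $A\in\mathbb R^{m\times n}$, and a solution exists. Its Lagrangian is the case $h(y)=-b^Ty$ of
$$\mathcal L(x,y)=f(x)-y^TAx-h(y).\tag{2}$$

The primal-dual hybrid gradient (PDHG) method [21] takes a proximal step in $x$ with parameter $r$, then one in $y$ with parameter $s$. It need not converge. Ma, Bi and Gao [14] added a correction that gives convergence for $rs>\frac14\|A^TA\|$. Alipour, Eslahchi and Hajarian [1] extended it to a family of corrections, called NPC-PDHG. For $v=(x,y)$ and a positive definite matrix $H$, they obtained
$$\|v^N-v^{N+1}\|_H^2=O(1/N).\tag{3}$$
The left side is a squared KKT residual. It measures feasibility and stationarity together and, unlike the objective error, it can be computed.

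The conditions of [1] involve $r$ and $s$ only through $rs$. The ratio is tuned by hand: $r/s$ is about $10^{-4}$ in one experiment of [1] and equals $1$ in the other. In both experiments $f$ is a norm. We ask: *on such problems, can the free ratio improve the order in (3)?*

It can. Below is the method of [1] with a variable ratio. We take $\alpha=0$ and $w_2=-w_1=\omega$ in its notation, as its experiments do, and put $\rho=1-\omega+\beta\omega$. The case $\omega=0$ is the method of [14].

> **NPC-PDHG with a ratio cycle**
>
> **Input:** $r,s>0$, $\omega$, $\beta$, a horizon $N$, levels $1=T_0>\dots>T_J>0$, and lengths $N_0,\dots,N_{J-1}$ with $k_0:=N-2\sum_jN_j\ge0$. Put $k_{j+1}=k_j+N_j$.
>
> **Schedule:** Let $t_k=1$ for $k<k_0$.
> *Descent:* $t_k=T_j$ for $k_j\le k<k_{j+1}$, and $t_{k_J}=T_J$.
> *Ascent:* for $j=J-1,\dots,0$, raise $t_k$ from $T_{j+1}$ to $T_j$ in $N_j$ equal multiplicative steps, so that $t_N=1$.
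> Set $r_k=r/t_k$ and $s_k=st_k$.
>
> **Prediction:**
> $$\tilde x^k=\arg\min_x\Big\{f(x)-(y^k)^TAx+\tfrac{r_k}2\|x-x^k\|^2\Big\},\qquad \tilde y^k=\arg\min_y\Big\{h(y)+y^TA\tilde x^k+\tfrac{s_k}2\|y-y^k\|^2\Big\}.$$
>
> **Correction:**
> $$v^{k+1}=v^k-M_k(v^k-\tilde v^k),\qquad M_k=\begin{pmatrix}I&\frac{1+\omega}{2r_k}A^T\\ -\frac{1-\omega}{2s_k}A&\rho I-\frac{1-\omega^2}{2rs}AA^T\end{pmatrix}.$$

For $N\ge64$, the *standard cycle* is
$$J=\Big\lceil\sqrt{3\log_2N}\Big\rceil,\qquad T_j=2^{-j^2},\qquad N_j=\lfloor2^{-j-2}N\rfloor.\tag{4}$$

We prove that (4) replaces $1/N$ in (3) by $1/N^2$ when $f$ is Lipschitz and $A$ has full row rank (Theorem 1). The same holds for $\min f(x)+g(-Ax)$ with $g$ Lipschitz, any closed convex $f$ and any $A$ (Theorem 2). Theorem 3 gives an accelerated linear rate for sharp problems on bounded domains. These three theorems also cover the Chambolle–Pock method [5] with $rs>\|A^TA\|$.

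With constant parameters, the order in (3) is tight for the Douglas–Rachford and Chambolle–Pock methods [6,13]. The order $1/N^2$ is known for modified iterations, which add an anchor or momentum [11,12,20] and need no Lipschitz assumption. Variable ratios have been used under strong convexity [5], together with momentum [17], and in adaptive rules with summable changes [8].

Acceleration by step sizes alone has been more limited. For gradient descent, silver step sizes give a partial acceleration [2], and no predetermined schedule has a better order [10]. For saddle point problems, the accelerated sublinear rates of [16] and [18] concern quadratic and biaffine functions, respectively. We know of no published schedule that attains the optimal KKT residual on a class of nonsmooth problems.

The proof uses three earlier ideas. Lemma 1 is the usual contraction argument of the prediction-correction framework [1,9,14]. Lemma 3 is modelled on the adiabatic invariant of an oscillator with slowly changing parameters [4]. In Lemma 4 we compare the iterate with a moving average of its own past, as Zamani and Glineur [19] do for the subgradient method.

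Section 2 collects notation and basic estimates. Section 3 proves the rate for (1), and Section 4 treats separable problems. Section 5 gives lower bounds, and Section 6 concludes.

## 2 Preliminaries

Let $f$ and $h$ in (2) be closed, proper and convex, and let $v^*=(x^*,y^*)$ be a saddle point. We assume that either we are in the setting of (1), or $\operatorname{dom}h$ is bounded. The operator
$$\mathcal T(x,y)=(\partial f(x)-A^Ty)\times(\partial h(y)+Ax)$$
is monotone. If $(p,q)\in\mathcal T(x,y)$, then for all $x'\in\operatorname{dom}f$ and $y'\in\operatorname{dom}h$,
$$\mathcal L(x,y)-\mathcal L(x',y)\le p^T(x-x'),\qquad \mathcal L(x,y')-\mathcal L(x,y)\le q^T(y-y').\tag{5}$$
If also $(p',q')\in\mathcal T(x',y')$, it follows that
$$\mathcal L(x,y)-\mathcal L(x',y')\le p^T(x-x')+q'^T(y'-y).\tag{6}$$

**The recursion.** Replacing $(x,y,A)$ by $(\sqrt r\,x,\sqrt s\,y,A/\sqrt{rs})$, we assume $r=s=1$. Let $M$ be the correction matrix for $t_k=1$, and put
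$$Q=\begin{pmatrix}I&A^T\\0&I\end{pmatrix},\quad B=Q^{-1},\quad P=MB,\quad \Gamma=B+B^T-P,\quad S_k=\begin{pmatrix}t_k^{1/2}I&0\\0&t_k^{-1/2}I\end{pmatrix}.$$
Direct multiplication shows that $P$ is symmetric. The optimality conditions of the prediction step turn the algorithm into
$$e^k=(p^k,q^k)\in\mathcal T(\tilde v^k),\qquad \tilde v^k=v^k-S_kBS_ke^k,\qquad v^{k+1}=v^k-S_kPS_ke^k.\tag{7}$$
Thus $e^k$ is a KKT residual at $\tilde v^k$.

In Sections 2–4 we assume that the parameters are *admissible*, meaning that for some $\chi\ge1$,
$$P\succeq\chi^{-1}I,\qquad\Gamma\succeq\chi^{-1}I,\qquad\|P\|\le\chi,\qquad\|B\|\le\chi.\tag{8}$$
This says that the matrices $H=P^{-1}$ and $G=Q^T\Gamma Q$ of [1] are positive definite. The upper bounds use only (7), (8) and the symmetry of $P$. The Chambolle–Pock method has this form with $P=B=\left(\begin{smallmatrix}I&A^T\\A&I\end{smallmatrix}\right)^{-1}$.

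The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\chi$ unless stated otherwise. We write
$$W_k=\|S_ke^k\|_P^2,\qquad \mathcal L_k=\mathcal L(\tilde v^k),\qquad\theta_k=\frac{t_{k+1}}{t_k}-1,\qquad\|(x,y)\|_{[t]}=\|(x,ty)\|_H.$$
Then $W_k$ is comparable to $t_k\|p^k\|^2+\|q^k\|^2/t_k$. Since $t_N=1$, we have $W_N=\|v^N-v^{N+1}\|_H^2$.

**Rescaling.** The substitution $x=\sqrt t\,\hat x$, $y=\hat y/\sqrt t$ preserves $A$, $P$, $B$, $W_k$ and $\mathcal L_k$, and divides every $t_k$ by $t$. We use it to reduce estimates to the case $t_k=1$.

**Proximal points.** Let $F(x)=\sup_y\mathcal L(x,y)$ be the primal objective, and put
$$\delta_\lambda(x)=\|x-\operatorname{prox}_{\lambda F}(x)\|.$$
This is nondecreasing in $\lambda$. Since $I-\operatorname{prox}_{\lambda F}$ is nonexpansive,
$$\delta_\lambda(x)\le\|x-z\|+2\lambda\|\zeta\|\qquad\text{whenever }\zeta\in\partial F(z).\tag{9}$$
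For $z=\operatorname{prox}_{\lambda F}(x)$ and $\zeta=(x-z)/\lambda$, the subdifferential sum rule gives $w$ with $(\zeta,0)\in\mathcal T(z,w)$. We call any such $w$ a *$\lambda$-multiplier of $x$*. These points occur only in the analysis.

**Lemma 1** *Suppose that $t_k=1$ for $0\le k<K$. Then, for every $u$ and $k<K$,*
$$2(e^k)^T(\tilde v^k-u)=\|v^k-u\|_H^2-\|v^{k+1}-u\|_H^2-\|e^k\|_\Gamma^2.\tag{10}$$
*For each $l\ge1$, the quantity $\|v^{k+l}-v^k\|_H$ is nonincreasing in $k$ for $0\le k\le K-l$.*

*Proof* Substituting (7) and expanding gives (10). The same identity, with $u=0$, holds for the differences of the iterates with indices $k+l$ and $k$. Its left side is then nonnegative by monotonicity. □

**Lemma 2** *Let $u=(z,w)$, $(\zeta,0)\in\mathcal T(u)$ and $X_k=\|v^k-u\|_{[t_k]}$. Then*
$$\|v^{k+1}-u\|_{[t_k]}^2+ct_kW_k\le(X_k+Ct_k\|\zeta\|)^2,\tag{11}$$
$$\|\tilde x^k-z\|\le C(X_k+t_k\|\zeta\|),\tag{12}$$
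$$X_{k+1}\le(1+C\theta_k^2)(X_k+Ct_k\|\zeta\|)+C|t_{k+1}-t_k|\,\|\tilde y^k-w\|.\tag{13}$$

*Proof* Rescale so that $t_k=1$. Monotonicity gives
$$(e^k)^T(\tilde v^k-u)\ge\zeta^T(\tilde x^k-z)\ge-C\|\zeta\|(X_k+\|e^k\|).$$
Insert this in (10) and apply Young's inequality to obtain (11). Then (12) follows from (7) and (11). Finally,
$$X_{k+1}\le\|v^{k+1}-u\|_H+C|\theta_k|\,\|y^{k+1}-w\|\le\|v^{k+1}-u\|_H+C|\theta_k|\big(\sqrt{W_k}+\|\tilde y^k-w\|\big).$$
The Cauchy–Schwarz inequality and (11) give (13). □

## 3 Convergence analysis

The descent brings $x^k$ very close to points at which $F$ has a small subgradient. At its end $W_k$ is small, but this says little about $p^k$, whose weight $t_k$ is tiny. The ascent restores that weight. The first lemma shows that it does so almost without increasing $W_k$, because the first-order change of $W_k$ is bounded by a difference of Lagrangian values.

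**Lemma 3** *There is $\bar\theta>0$, depending only on $\chi$, such that $0\le\theta_k\le\bar\theta$ implies*
$$W_{k+1}\le(1+C\theta_k^2)W_k-\theta_k(\mathcal L_{k+1}-\mathcal L_k).\tag{14}$$

*Proof* Rescale so that $t_k=1$. Write $\theta=\theta_k\le1$, $e=e^k=(p,q)$, $e'=e^{k+1}=(p',q')$ and $\eta=e'-e$. By (7),
$$\tilde v^{k+1}-\tilde v^k=-Pe-B\eta-(S_{k+1}BS_{k+1}-B)e'.\tag{15}$$
The last matrix has norm at most $C\theta$. The inner product of (15) with $\eta$ is nonnegative, so
$$\|e'\|_P^2\le W_k-\|\eta\|_\Gamma^2+C\theta\|\eta\|\|e'\|.$$

Let $P_{11},P_{22}$ be the diagonal blocks of $P$, and put $\Xi=p'^TP_{11}p'-q'^TP_{22}q'$. Passing from $P$ to $S_{k+1}PS_{k+1}$ multiplies these blocks by $1+\theta$ and $(1+\theta)^{-1}$ and leaves the others unchanged. Hence
$$W_{k+1}\le\|e'\|_P^2+\theta\,\Xi+C\theta^2\|e'\|^2.$$

By (6), $\mathcal L_{k+1}-\mathcal L_k\le(p',-q)^T(\tilde v^{k+1}-\tilde v^k)$. The right side of (15) differs from $-Pe'$ by at most $C(\|\eta\|+\theta\|e'\|)$. The symmetry of $P$ gives $(p',-q')^TPe'=\Xi$. Therefore
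$$\mathcal L_{k+1}-\mathcal L_k\le-\Xi+C(\|e'\|+\|\eta\|)(\|\eta\|+\theta\|e'\|).$$

When the three estimates are combined, $\Xi$ cancels. Using $\|e'\|\le\|e\|+\|\eta\|$, we get
$$W_{k+1}+\theta(\mathcal L_{k+1}-\mathcal L_k)\le W_k-\|\eta\|_\Gamma^2+C\big(\theta\|\eta\|^2+\theta\|\eta\|\|e\|+\theta^2\|e\|^2\big).$$
For small $\theta$, Young's inequality gives (14). □

The next lemma describes one level of the descent.

**Lemma 4** *Let $t_k=t$ for $0\le k<K$. Suppose that $d$ bounds the norms of $\tilde y^0,\dots,\tilde y^{K-1}$ and of all $\lambda$-multipliers of $x^0$ and $x^K$ with $\lambda\ge t$. Then, for $1\le\mu\le K$,*
$$\delta_{\mu t}(x^K)+t\|y^K\|\le C_*\Big[\frac\mu K\big(\delta_{Kt}(x^0)+t\|y^0\|\big)+td\Big],\tag{16}$$
*where $C_*\ge1$ depends only on $\chi$.*

*Proof* Rescale so that $t=1$, and put
$$\Delta=\delta_K(x^0)+\|y^0\|+d,\qquad\Theta=\mu\Delta/K+d.$$
It suffices to bound the left side of (16) by $C\Theta$. Let $z=\operatorname{prox}_{KF}(x^0)$, $\zeta=(x^0-z)/K$, and $u=(z,w)$ with $w$ a $K$-multiplier of $x^0$. By (11) and (12),
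$$\|v^k-u\|\le C\Delta\quad(k\le K),\qquad\|\tilde x^k-z\|\le C\Delta\quad(k<K).\tag{17}$$
Together with (9), this proves the claim when $\mu\ge cK$. Since $\delta_\mu$ is nondecreasing, we may therefore assume that $\mu$ is an integer with $\mu_0\le\mu\le K/4$, where $\mu_0$ is a large constant. Put $\gamma=1/\mu$.

*Step 1: moving averages.* Set $\tilde v^{-1}=u$ and $e^{-1}=(\zeta,0)$. For $k\ge-1$ define
$$\psi_k=\mathcal L(\tilde v^k)+(q^k)^T\tilde y^k-\mathcal L(u),$$
so that $\psi_{-1}=0$. By (6), for all $i,k\ge-1$,
$$\psi_k-\psi_i\le(p^k)^T(\tilde x^k-\tilde x^i)+(\tilde y^k)^T(q^k-q^i).\tag{18}$$
Define $\bar v^k=(\bar x^k,\bar y^k)$, $\bar e^k=(\bar p^k,\bar q^k)$ and $\bar\psi_k$ by
$$(\bar v^0,\bar e^0,\bar\psi_0)=(u,e^{-1},0),\qquad(\bar v^{k+1},\bar e^{k+1},\bar\psi_{k+1})=(1-\gamma)(\bar v^k,\bar e^k,\bar\psi_k)+\gamma(\tilde v^k,e^k,\psi_k).$$
Average (18) over $i<k$ with these weights, first as written and then with its first index equal to $-1$. With (17), this gives
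$$\mu(\bar\psi_{k+1}-\bar\psi_k)\le(e^k)^T\big(\tilde v^k-(\bar x^k,0)\big)+d\|\bar q^k\|,\qquad\bar\psi_k\ge-\frac{C\Delta^2}K-d\|\bar q^k\|.\tag{19}$$

Put
$$a^k=v^k-(\bar x^k,0),\qquad V_k=\|a^k\|_H^2,\qquad\varepsilon_k=d^2+(1-\gamma)^k\Delta^2.$$
By (7), the vector $\bar v^k-v^k-(\mu P-B)\bar e^k$ is multiplied by $1-\gamma$ at each step. Its initial norm is at most $C\Delta$. Moreover $\|\bar y^k\|\le d$, and $\|(\mu P-B)e\|\ge c\mu\|e\|$ for all $e$ if $\mu_0$ is large. Hence
$$2\mu d\|\bar q^k\|\le Cd\big(\|a^k\|+d+(1-\gamma)^k\Delta\big)\le\tfrac12V_k+C\varepsilon_k.\tag{20}$$

*Step 2: a potential function.* From (7),
$$a^{k+1}=(1-\gamma)\big(v^{k+1}-(\bar x^k,0)\big)+\gamma\big((B-P)e^k+(0,\tilde y^k)\big).$$
For large $\mu_0$, convexity of the squared norm yields
$$(1+\gamma)V_{k+1}\le\|v^{k+1}-(\bar x^k,0)\|_H^2+\tfrac12\|e^k\|_\Gamma^2+C\gamma d^2.$$
Let $U_k=2\mu\bar\psi_k+(1+\gamma)V_k$. Combining the last inequality with (10), (19) and (20), we obtain
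$$U_{k+1}-U_k+\tfrac12\big(\gamma V_k+\|e^k\|_\Gamma^2\big)\le C\gamma\varepsilon_k.\tag{21}$$
We have $U_0\le C\Delta^2$. Since $(1-\gamma)^K\le\mu/K$, (19) and (20) also give $U_K\ge-C(\mu\Delta^2/K+d^2)$. Summing (21) therefore shows that
$$\sum_{k<K}V_k\le C(\mu\Delta^2+Kd^2).$$

By (18) with $i=-1$ and (10) with comparison point $(z,0)$, every partial sum $\psi_0+\dots+\psi_k$ is at most $C\Delta^2$. The sum $\sum_{k<K}\bar\psi_k$ is a nonnegative combination of these partial sums, of total weight at most one. Consequently
$$\sum_{k<K}U_k\le C(\mu\Delta^2+Kd^2).$$
Now multiply (21) by $k+1$ and sum:
$$\frac12\sum_{k<K}(k+1)\big(\gamma V_k+\|e^k\|_\Gamma^2\big)\le\sum_{k<K}U_k-KU_K+C(\gamma K^2d^2+\mu\Delta^2)\le C\gamma K^2\Theta^2.$$
In particular,
$$\sum_{K/4\le k<K}\big(\|a^k\|^2+\|e^k\|^2\big)\le CK\Theta^2.\tag{22}$$

*Step 3: the last iterate.* For $1\le l\le\mu$,
$$v^{k+l}-v^k=a^{k+l}-a^k+\gamma\sum_{i=k}^{k+l-1}(\tilde x^i-\bar x^i,0),\qquad\|\tilde x^i-\bar x^i\|\le\|a^i\|+\chi\|e^i\|.$$
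By (22), the mean of $\|v^{k+l}-v^k\|^2$ over $K/4\le k\le K/2$ is at most $C\Theta^2$. Lemma 1 then gives $\|v^K-v^{K-l}\|\le C\Theta$. Hence $\|e^k\|$ and $\|\tilde v^k-v^K\|$ are at most $C\Theta$ for $K-\mu\le k<K$. In particular, $\|y^K\|\le C\Theta$.

Let $z'=\operatorname{prox}_{\mu F}(x^K)$, $\zeta'=(x^K-z')/\mu$ and $\delta=\delta_\mu(x^K)$. Let $u'=(z',w')$ with $w'$ a $\mu$-multiplier of $x^K$. Monotonicity and (10) give
$$\delta^2-C\Theta\delta\le\sum_{k=K-\mu}^{K-1}\zeta'^T(\tilde x^k-z')\le\tfrac12\big(\|v^{K-\mu}-u'\|_H^2-\|v^K-u'\|_H^2\big)\le C\Theta(\delta+\Theta).$$
Thus $\delta\le C\Theta$. □

We now join the two parts of the cycle. Only large $N$ needs attention. Indeed, for $N$ below a fixed threshold the norms $\|\cdot\|_{[t_k]}$ are uniformly equivalent, and (11) with $u=v^*$ gives
$$\sqrt{W_N}+\|\tilde v^N-v^*\|\le C\|v^0-v^*\|.$$

**Lemma 5** *Use the standard cycle, and let $\|x^0-x^*\|,\|y^0\|,\|y^*\|\le R$. Suppose that the following holds for some $\Lambda\ge1$:*

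**(B)** *Whenever $0\le j\le J$, $k\le N$ and $t_k\ge T_j$, the vector $\tilde y^k$ and all $\lambda$-multipliers of $x^k$ with $\lambda\ge t_k$ have norm at most $\Lambda^{j+1}R$.*

*Then $W_N\le CR^2/N^2$ and $\|\tilde v^N-v^*\|\le CR$, where $C$ depends only on $\chi$ and $\Lambda$.*

*Proof* Here constants may depend on $\Lambda$. Define $N_J$ by (4) as well. Since $J=O(\sqrt{\log N})$, for large $N$ the numbers $\mu_j=N_{j+1}T_{j+1}/T_j$ lie in $[1,N_j]$.

*Descent.* For $0\le j\le J$, put
$$\Delta_j=\delta_{N_jT_j}(x^{k_j})+T_j\|y^{k_j}\|.$$
By (9) and (11), $\Delta_0\le CR$. Apply Lemma 4 to level $j$, with $\mu=\mu_j$ and $d=\Lambda^{j+2}R$. This gives
$$\frac{\Delta_{j+1}}{T_{j+1}}\le C_*\Big(\frac{\Delta_j}{T_j}+2^{2j+1}\Lambda^{j+2}R\Big),\qquad\text{so}\qquad\Delta_j\le C^{j+1}T_jR.$$
Let $z_j$, $\zeta_j$ and $w_j$ be the proximal point, subgradient and a multiplier associated with $x^{k_j}$ and $\lambda=N_jT_j$. Put $u_j=(z_j,w_j)$. Then
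$$\|\zeta_j\|\le\Delta_j/(N_jT_j)\le C^{j+1}R/N.$$
By (11) with $u=u_i$, the point $x^k$ moves by at most $C^{i+1}T_iR$ during level $i$. Since $T_i\le T_j2^{-(i-j)^2}$ for $i\ge j$, summing over these levels gives
$$\|v^{k_J}-u_j\|_{[T_J]}\le C^{j+1}T_jR.$$

*Ascent.* Between $T_{j+1}$ and $T_j$, the number $\theta_k$ has the constant value
$$\theta^{(j)}=2^{(2j+1)/N_j}-1\le(2j+1)/N_j\le C^{j+1}/N.$$
Thus $\sum_{k_J\le k<N}\theta_k^2\le\sum_{j<J}(2j+1)^2/N_j$, which tends to zero as $N\to\infty$.

Apply (13) with $u=u_j$, starting at $k_J$ and continuing while $t_k\le T_j$. The factors $1+C\theta_k^2$ have a bounded product. The terms containing $\zeta_j$ sum to at most $CNT_j\|\zeta_j\|$. By (B), the remaining terms sum to at most $\sum_{i\ge j}C^{i+1}T_iR$. Hence, using (12) as well,
$$\|v^k-u_j\|_{[t_k]}+\|\tilde x^k-z_j\|\le C^{j+1}T_jR\qquad(k_J\le k\le N,\ t_k\le T_j).\tag{23}$$
For $j=0$, this and (B) prove the bound on $\|\tilde v^N-v^*\|$. For $j=J$, (11) and $T_J\le N^{-3}$ give
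$$W_{k_J}\le C^{J+1}T_JR^2\le C^{J+1}T_J^{1/3}R^2/N^2\le CR^2/N^2.$$

Next, (6) gives
$$\zeta_j^T(\tilde x^k-z_j)-(q^k)^T(\tilde y^k-w_j)\le\mathcal L_k-\mathcal L(u_j)\le(p^k)^T(\tilde x^k-z_j).$$
We have $\|p^k\|\le C\sqrt{W_k/t_k}$ and $\|q^k\|\le C\sqrt{t_kW_k}$. On the part of the ascent where $T_{j+1}\le t_k\le T_j$, (23) and (B) therefore imply
$$|\mathcal L_k-\mathcal L(u_j)|\le C^{j+1}\big(R\sqrt{T_jW_k}+T_jR^2/N\big).\tag{24}$$

Let $\overline W=\max_{k_J\le k\le N}W_k$, and sum (14) from $k_J$ to an index attaining this maximum. The Lagrangian values telescope between consecutive levels. By (24),
$$\overline W\le W_{k_J}+C\overline W\sum_{k_J\le k<N}\theta_k^2+\sum_{j<J}\frac{C^{j+1}}N\Big(R\sqrt{T_j\overline W}+\frac{T_jR^2}N\Big).$$
For large $N$, the second term is at most $\overline W/2$. The series $\sum_jC^j2^{-j^2/2}$ converges. Thus
$$\overline W\le CR^2/N^2+C(R/N)\sqrt{\overline W},$$
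which gives $\overline W\le CR^2/N^2$. □

It remains to verify (B) for problem (1).

**Lemma 6** *In (1), let $f$ be $L_f$-Lipschitz and let $AA^T\succeq\sigma^2I$ with $\sigma>0$. Put*
$$R=\|x^0-x^*\|+\|y^0\|+(1+\sigma^{-1})L_f.$$
*Then the standard cycle satisfies (B) for all large $N$. Both $\Lambda$ and the threshold for $N$ depend only on $\chi$ and $\sigma$.*

*Proof* Here constants may depend on $\sigma$. Let $Z=\{(z,0)\mid Az=b\}$ and
$$E_k=t_k^{-1}\min_{u\in Z}\|v^k-u\|_{[t_k]}.$$

First suppose that $t_k=1$, and let $u=(z,0)$ attain this minimum. We have $e^k=(\xi-A^T\tilde y^k,\ A(\tilde x^k-z))$ with $\|\xi\|\le L_f$. The bound on $AA^T$ gives $\operatorname{dist}(\tilde v^k,Z)\le C(\|e^k\|+L_f)$, and so $E_k\le C(\|e^k\|+L_f)$. Also $(e^k)^T(\tilde v^k-u)=\xi^T(\tilde x^k-z)$, so (10) gives
$$\|v^{k+1}-u\|_H^2+\|e^k\|_\Gamma^2\le E_k^2+CL_f(E_k+\|e^k\|).$$
These two inequalities imply
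$$\|e^k\|\le C(E_k+L_f),\qquad\|v^{k+1}-u\|_H\le(1-c)E_k+CL_f.$$
After rescaling, we obtain for arbitrary $t_k$
$$\|\tilde y^k\|\le C(E_k+L_f),\qquad E_{k+1}\le\Big(1+C\Big|\frac{t_k}{t_{k+1}}-1\Big|\Big)\big((1-c)E_k+CL_f\big).\tag{25}$$

If $w$ is a $\lambda$-multiplier of $x^k$, then $A^Tw=\xi'-(x^k-z')/\lambda$, where $\|\xi'\|\le L_f$ and $Az'=b$. Projecting onto the range of $A^T$ shows that $\|w\|\le C(L_f+E_k)$ for $\lambda\ge t_k$. It thus suffices to bound $E_k$.

The jump into level $j$ contributes a factor of at most $C4^j$ in (25). For large $N$, each level has at least $\sqrt N$ iterations, and $4^J(1-c)^{\sqrt N}\to0$. By induction, $E_k$ returns below $CR$ before each new jump. Hence $E_k\le C4^jR$ on level $j$, and $E_{k_J}\le C4^JR$.

During the ascent, $\theta_k$ tends to zero uniformly as $N\to\infty$. So (25) gives $E_{k+1}\le(1-c/2)E_k+CR$. Hence $E_k\le C4^JR$ throughout the ascent, and $E_k\le CR$ once $t_k\ge T_{J-1}$. This proves (B). □

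**Theorem 1** *Under the assumptions of Lemma 6, NPC-PDHG with admissible parameters and the standard cycle satisfies, for every $N\ge64$,*
$$\|v^N-v^{N+1}\|_H^2+\operatorname{dist}\big(A^T\tilde y^N,\partial f(\tilde x^N)\big)^2+\|A\tilde x^N-b\|^2\le\frac{CR^2}{N^2}.$$
*The constant $C$ depends only on $\chi$ and $\sigma$.*

*Proof* Since $A^Ty^*\in\partial f(x^*)$, we have $\|y^*\|\le L_f/\sigma\le R$. Lemmas 5 and 6, together with the remark on small $N$, give $W_N\le CR^2/N^2$. The first term equals $W_N$, and the other two sum to at most $\|e^N\|^2\le\chi W_N$. □

## 4 Extension to separable convex problems

We now consider
$$\min_x\ F(x)=f(x)+g(-Ax),\tag{26}$$
where $f$ and $g$ are closed, proper and convex. This is (2) with $h=g^*$, and we run the algorithm of Section 1 with this $h$. Its correction is the matrix form used in the analysis of [1, Section 4], which differs from the printed formula (35d) there.

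**Theorem 2** *Let $g$ be $R$-Lipschitz, let $x^*$ solve (26), and let $\|x^0-x^*\|,\|y^0\|\le R$. With admissible parameters and the standard cycle,*
$$\|v^N-v^{N+1}\|_H^2+\operatorname{dist}\big(0,\mathcal T(\tilde v^N)\big)^2\le\frac{CR^2}{N^2}\qquad(N\ge64),$$
*where $C$ depends only on $\chi$.*

*Proof* Since $g$ is finite, $x^*$ extends to a saddle point. The set $\operatorname{dom}h$ lies in the ball of radius $R$ and contains $y^*$, every $\tilde y^k$ and every multiplier. Thus Lemma 5 applies with $\Lambda=1$. □

In the original variables, for an $L_g$-Lipschitz $g$ and $\|y^0\|\le L_g$, this gives
$$\|v^N-v^{N+1}\|_H^2\le C\big(r\|x^0-x^*\|^2+sL_g^2\big)/N^2.$$
The form (7)–(8) is preserved when $x$ and $y$ are exchanged. So the theorem has a counterpart for bounded $\operatorname{dom}f$, with the schedule $1/t_k$.

A cycle also accelerates linear convergence. Let $\Phi(y)=\inf_x\mathcal L(x,y)$, let $F^*$ be the optimal value, and let $X^*\times Y^*$ be the set of saddle points. We call the problem *$\nu$-sharp* if, for all $x$ and $y$,
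$$F(x)-F^*\ge\nu\operatorname{dist}(x,X^*),\qquad F^*-\Phi(y)\ge\nu\operatorname{dist}(y,Y^*).\tag{27}$$
Every matrix game satisfies (27) for some $\nu>0$ [7].

**Theorem 3** *Suppose that $\operatorname{dom}f$, $\operatorname{dom}h$, $x^0$ and $y^0$ lie in the balls of radius $R$ about the origin, and that (27) holds. Put $\kappa=1+R/\nu$. Use admissible parameters and the cycle*
$$T_j=2^{-j},\qquad N_j=K,\qquad N=2JK.$$
*There are constants $C_0,C$, depending only on $\chi$, such that $K\ge C_0\kappa$ implies*
$$\|e^N\|\le C2^{-J/4}R,\qquad F(\tilde x^N)-\Phi(\tilde y^N)\le C2^{-J/4}R^2.$$
*In particular, with $K=\lceil C_0\kappa\rceil$, a residual of $\epsilon R$ is reached in $O(\kappa\log(1/\epsilon))$ iterations.*

*Proof* We first show by induction that
$$\operatorname{dist}(x^{k_j},X^*)+T_j\|y^{k_j}\|\le4C_*T_jR.\tag{28}$$
This holds for $j=0$. Assume it for $j$, and apply Lemma 4 with $d=R$ and $\mu=K/(4C_*)$. By (9),
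$$\delta_{\mu T_j}(x^{k_{j+1}})+T_j\|y^{k_{j+1}}\|\le2C_*T_jR.$$
The corresponding proximal point has a subgradient of norm at most $2C_*R/\mu$, which is less than $\nu$ if $C_0$ is large. By (27), that point lies in $X^*$. This proves (28) for $j+1$.

During the ascent, $\theta_k=\theta:=2^{1/K}-1\le1/K$. Apply Lemma 2 with $\zeta=0$ and a saddle point whose first component is nearest to $x^{k_J}$. Then $X_{k_J}\le CT_JR$, and for large $C_0$,
$$X_{k+1}\le(1+\theta/2)X_k+C\theta t_kR.$$
Since $t_{k+1}=(1+\theta)t_k$, induction gives $X_k\le Ct_kR$. By (11) and (12),
$$W_{k_J}\le C2^{-J}R^2,\qquad d_x:=\operatorname{dist}(\tilde x^k,X^*)\le Ct_kR.$$
Also $d_y:=\operatorname{dist}(\tilde y^k,Y^*)\le2R$.

Put $\ell_k=\mathcal L_k-F^*$. By (6), $-\|q^k\|d_y\le\ell_k\le\|p^k\|d_x$. From (5) and (27),
$$\nu d_x\le\ell_k+2R\|q^k\|\le CR\big(t_k\|p^k\|+\|q^k\|\big),$$
$$\nu d_y\le-\ell_k+2R\|p^k\|\le2R\big(\|p^k\|+\|q^k\|\big).$$
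Substituting back and using $t_k\le1$, we get $|\ell_k|\le C\kappa W_k$.

For large $C_0$, the number $I_k=W_k+\theta\ell_k$ therefore lies between $W_k/2$ and $3W_k/2$. Lemma 3 gives $I_{k+1}\le(1+C\theta^2)I_k$. After the $JK$ steps of the ascent,
$$W_N\le C\exp(CJ/K)\,2^{-J}R^2\le C2^{-J/2}R^2.$$
Finally, (5) bounds the duality gap by $2R(\|p^N\|+\|q^N\|)$. □

For comparison, the bound of [13] for the Chambolle–Pock method with constant steps gives $O(\kappa^2\log(1/\epsilon))$ iterations here. Linear dependence on a condition number was obtained in [3,7] by restarting.

## 5 Worst-case examples

The following examples show which parts of the result cannot be improved. Consider first $f=h=0$ and a scalar $A=\sigma$. One iteration, with the index $k$ omitted, is
$$\tilde x=x+\frac\sigma ry,\qquad\tilde y=y-\frac\sigma s\tilde x,$$
$$x^+=\Big(1-\frac{1+\omega}{2rs}\sigma^2\Big)\tilde x,\qquad y^+=\Big(1-\frac{1-\omega}{2rs}\sigma^2\Big)y-\Big(\rho-\frac{1-\omega^2}{2rs}\sigma^2\Big)\frac\sigma s\tilde x.\tag{29}$$
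The residual is $e=\sigma(-\tilde y,\tilde x)$.

### 5.1 Unrestricted problems

**Proposition 1** *Let $r_k,s_k,\omega_k,\beta_k$ be any predetermined parameters. Suppose that each of these choices, if held constant, gives a convergent iteration (29) for every $\sigma\in(0,1]$. Then, for each $N\ge1$, there are $\sigma\in(0,1]$ and $v^0$ with $\|v^0\|=1$ and $\|e^N\|^2\ge1/(32N)$.*

*Proof* The determinant of (29) is a polynomial of degree at most two in $\sigma^2$. It equals $1$ at zero, and convergence bounds its modulus by $1$ on $[0,1]$. By Markov's inequality for polynomials, its derivative there has modulus at most $8$. So the determinant is at least $1-8\sigma^2$.

The map $v\mapsto\tilde v$ has determinant $1$. For $\sigma^2=1/(16N)$, the map $v^0\mapsto\tilde v^N$ therefore has determinant at least $(1-\frac1{2N})^N\ge\frac12$. Some unit vector $v^0$ then has $\|\tilde v^N\|^2\ge\frac12$. □

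Thus neither the dependence on $\sigma$ in Theorem 1 nor the Lipschitz assumption in Theorem 2 can be dropped.

### 5.2 Necessity of the ascent

**Proposition 2** *Fix $r=s=1$, $\omega$ and $\rho>0$. For any positive $t_0,\dots,t_N$, put $t_{-1}=1$ and*
$$V=\sum_{k=0}^N\max\{0,\log(t_k/t_{k-1})\}.$$
*For large $N$, problem (26) with $f=0$, $g=|\cdot|$ and $A=N^{-1/2}$ has a starting point with $|x^0|,|y^0|\le1$ and*
$$\|e^N\|^2\ge c\exp(-2V)/N.$$
*The constant $c$ and the threshold for $N$ depend only on $\omega$ and $\rho$.*

*Proof* Put $\sigma=N^{-1/2}$. As long as the values $\tilde y^k$ given by (29) lie in $[-1,1]$, the algorithm follows (29). In the variables $\xi=x/t_k$ and $y$, one step is
$$(\xi,y)\mapsto(\xi+\sigma y,\ y-\rho\sigma\xi)+O(\sigma^2)\|(\xi,y)\|.$$
This map and its inverse change the norm $(\rho\xi^2+y^2)^{1/2}$ by a factor $1+O(1/N)$. Changing the variables back from $t_{k+1}$ to $t_k$ increases that norm by a factor of at most $\max\{1,t_{k+1}/t_k\}$.

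Run (29) backwards from $v^N=(0,\varepsilon)$. Then $|x^0|$, $|y^0|$ and all $|\tilde y^k|$ are at most $C\varepsilon\exp(V)$. Choose $\varepsilon=\exp(-V)/C$. The resulting sequence is a trajectory of the algorithm, and $|p^N|=\sigma(1-\sigma^2)\varepsilon$. □

So nonincreasing schedules with $t_0\le1$ retain the worst-case order $1/N$, as does any fixed schedule with summable relative changes. The order $1/N^2$ requires $V\ge\frac12\log N-C$. The standard cycle has $V=O(\log N)$.

### 5.3 Optimality of the order

We use the standard chain construction; see [15]. Let $n=m=2N+2$, and define
$$(Ax)_i=\tfrac12(x_i-x_{i-1})\ \text{ with }x_0:=0,\qquad b=\Big(\frac1{2\sqrt n},0,\dots,0\Big)^T.$$
Take $f=0$, $g(u)=\|u+b\|$ and $v^0=0$. Then $\|A\|\le1$, $\|A^{-1}\|\le2n$ and $\|x^*\|=1$. The function $h$ equals $-b^Ty$ on the unit ball and is infinite outside it.

For any parameters, an iteration extends the support of the iterates by at most two coordinates. Hence the last coordinate of $\tilde x^N$ is zero. Summing the coordinates of $A\tilde x^N-b$ gives $\|A\tilde x^N-b\|\ge1/(2n)$.

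If $\|\tilde y^N\|<1$, then $q^N=A\tilde x^N-b$. Otherwise $\|p^N\|=\|A^T\tilde y^N\|\ge1/(2n)$. In both cases
$$\|e^N\|^2\ge\frac1{16(N+1)^2},$$
so the order in Theorem 2 is optimal.

## 6 Conclusion

The ratio $r/s$, which the convergence conditions of NPC-PDHG leave free, can change the order of convergence. Under the Lipschitz assumptions of Theorems 1 and 2, one predetermined cycle lowers the squared KKT residual of the last iterate to $O(1/N^2)$. For sharp problems on bounded domains, a geometric cycle gives the complexity $O(\kappa\log(1/\epsilon))$.

The guarantees concern the end of a cycle whose length is chosen in advance. The constants do not depend on the dimension, but those produced by our proof are large, and we have not tested the schedules numerically. Finding schedules with small constants remains open.
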